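\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,times,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\HetTS}{\textnormal{\textsc{Het-TS}}(\lambda)}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde{\omega}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Almost-Optimality in\\ Federated Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Karthik, Tan and Chee introduced the algorithm $\HetTS$ for identifying the best arms of several clients, each of which sees only some of the arms of a Gaussian bandit. Their main theorem says that, as the error probability vanishes, its stopping time exceeds the information-theoretic lower bound by a factor of at most $2(1+\lambda)$, almost surely and in expectation. We give a short, self-contained proof for the same algorithm under the same hypotheses. One algebraic identity shows that the allocation tracked by the algorithm is optimal for its objective, unique and stable. One integrable random variable then controls the whole run. The resulting pathwise inequality contains both assertions and adds a rate of convergence. We also give a short proof of their theorem that almost-optimality forces a bounded ratio between consecutive communication instants, with an explicit bound.
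\end{abstract}

\section{Introduction}
In fixed-confidence best arm identification, a learner samples from several distributions until it can name the one with the largest mean with error probability at most $\delta$. The Track-and-Stop strategy of Garivier and Kaufmann~\cite{GK} does this with asymptotically minimal expected sample size as $\delta\to0$. Chen, Karthik, Tan and Chee~\cite{CKTC} adapted it to a federated model with infrequent communication. This paper simplifies the analysis of their algorithm.

\subsection{Problem Setup and Objective}
There are $K$ arms, $M$ clients and a server. Client $m$ can pull only the arms in a set $S_m$, and one arm may have different means at different clients. An arm is valued by the average of these means, and every client must learn which of its own arms has the highest value. Under $\HetTS$, the clients contact the server only at the times $\lceil(1+\lambda)^r\rceil$.

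On an instance $v$, every algorithm needs asymptotically at least $c^*(v)\log(1/\delta)$ steps on average, where $c^*(v)$ is defined in~\eqref{eq:cstar} below. The main theorem of~\cite{CKTC} is Theorem~5.2 there (we use the numbering of the arXiv version). It states that $\HetTS$ needs asymptotically at most $2(1+\lambda)$ times as many steps. Our objective is to prove it from first principles.

\subsection{A Motivating Example}
Take a single client whose arms have gaps $\Delta_i$. The algorithm aims at the probability vector $\omega$ that minimises $\max_i 1/(\omega_i\Delta_i^2)$. The natural candidate is $w_i\propto\Delta_i^{-2}$, which makes all terms equal. For any other positive probability vector $\omega$,
\[
\sum_i w_i^2\Big(\frac1{\omega_i}-\frac1{w_i}\Big)=\sum_i\frac{(\omega_i-w_i)^2}{\omega_i}.
\]
Thus $\omega$ does strictly worse than $w$ on some arm, and it can do nearly as well on all arms only if it is close to $w$. We shall see that a weighted sum of these identities, one for each client, settles the general case.

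\subsection{Contributions}
In~\cite{CKTC}, the analysis of the stopping time and of the tracked allocation occupies Appendices A, G, H and I and involves fourteen lemmas. We know of no other proof. Ours consists of Appendices~\ref{app:main}--\ref{app:ball} and invokes no result from the bandit literature.
\begin{itemize}[leftmargin=*]
\item We reverse the treatment of the allocation. The argument in~\cite{CKTC} starts from an abstract maximiser. It obtains two balance conditions and uniqueness by three perturbation arguments, derives an eigenvector equation, and gets continuity from Berge's maximum theorem. We start from the eigenvector and read off optimality, uniqueness and a modulus of continuity from the single identity~\eqref{eq:identity}.
\item We remove the limiting arguments. The original proof passes through almost sure limits of the means, the weights, the sampling frequencies and the test statistic. It then compares five random convergence times to handle the expectation. Here every error at time $t$ is bounded in terms of $Y/t$, for one integrable variable $Y$, and the test statistic is bounded by the triangle inequality. Both assertions follow from one inequality that holds for all $\delta$.
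\item Separately, we reprove the main converse of~\cite{CKTC} on communication instants (Theorem~3.7 there). A single change of measure replaces a contradiction along a sequence of instances. It bounds the ratio of consecutive instants by $64\alpha$, where $\alpha$ is the factor lost in the stopping time.
\end{itemize}

\subsection{Related Works}
\textbf{Federated bandits:} The model, the algorithm and the eigenvector formula for the allocation are due to~\cite{CKTC}. So is the relaxation that treats one arm at a time at the price of a factor of $2$, of which Lemma~\ref{lem:ball} is a geometric form. R\'eda, Vakili and Kaufmann~\cite[Lemma~1]{RVK} used a relaxation of the same kind in a related collaborative model.

\noindent\textbf{Analyses of Track-and-Stop:} The standard asymptotic arguments are in~\cite{GK} and~\cite[Chapter~33]{LS}. We keep the usual treatment of tracking, also found in~\cite[Lemma~G.8]{CKTC}: bound each count from above, then use the fact that the counts sum to $t$. Barrier, Garivier and Koc\'ak~\cite{BGK} proved quantitative regularity of the optimal weights of a single Gaussian bandit, and used it to analyse a modified algorithm non-asymptotically. Poiani, Bernasconi and Celli~\cite{PBC} obtained non-asymptotic bounds for cumulative tracking of exactly optimal weights that are recomputed at every step. Neither result covers $\HetTS$, which directly tracks delayed weights of a relaxed problem. Our variable $Y$ borrows the summation of moments from Cantelli's proof of the strong law.

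\noindent\textbf{Optimal allocation in sampling:} The one-client identity above is the Cauchy--Schwarz proof of Neyman's allocation~\cite{Stuart} with the remainder retained. Niemiro and Weso{\l}owski~\cite{NW} solved fixed-precision allocation problems for surveys by means of Perron eigenvectors.

\noindent\textbf{Limited communication:} Rescaled instances are used to bound the number of rounds in~\cite{TZZ,CKTC,TD}. The bounds of Tuynman and Degenne~\cite{TD} also allow the rounds to be chosen adaptively.

\section{Notations and Preliminaries}
Write $[n]=\{1,\dots,n\}$. The sets $S_1,\dots,S_M\subseteq[K]$ have at least two elements each, and arm $i$ lies in $M_i\ge1$ of them. Let $\cI=\{(i,m):i\in S_m\}$ and $K'=|\cI|$. An \emph{instance} is a vector $v\in\R^{\cI}$ with coordinates $\mu_{i,m}(v)$. The \emph{mean reward} of arm $i$ is the linear function
\[
\mu_i(v)=\frac1{M_i}\sum_{m:\,i\in S_m}\mu_{i,m}(v).
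\]
Let $\cP$ be the open dense set of instances in which, for every $m$, a unique arm $a_m^*(v)$ maximises $\mu_i(v)$ over $S_m$. For $v\in\cP$, put $a^*(v)=(a^*_m(v))_{m\in[M]}$ and
\[
\Alt(v)=\{u\in\cP:a^*(u)\ne a^*(v)\},\qquad
\Delta_i(v)=\min_{m:\,i\in S_m}\Big|\mu_i(v)-\max_{j\in S_m\setminus\{i\}}\mu_j(v)\Big|>0 .
\]
For a nonnegative $\omega\in\R^{\cI}$, define
\[
\|u\|_\omega^2=\sum_{(i,m)\in\cI}\omega_{i,m}\,\mu_{i,m}(u)^2,\qquad
V_i(\omega)=\frac1{M_i^2}\sum_{m:\,i\in S_m}\frac1{\omega_{i,m}}\in(0,\infty].
\]
The set $\Gamma$ of \emph{allocations} consists of the nonnegative $\omega$ with $\sum_{i\in S_m}\omega_{i,m}=1$ for every $m$.

At each time $t=1,2,\dots$, every client pulls one arm. We use the usual reward-stack representation. To each $(i,m)\in\cI$ is attached a sequence of $\mathcal N(\mu_{i,m}(v),1)$ variables, all independent, and the $n$th pull of arm $i$ by client $m$ reveals the $n$th term. Let $\bar X_{i,m}(n)$ be the average of the first $n$ terms, with $\bar X_{i,m}(0)=0$. Let $N_{i,m}(t)$ count the pulls up to time $t$. The \emph{empirical instance} $\hat v(t)$ has coordinates $\bar X_{i,m}(N_{i,m}(t))$.

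An algorithm communicates at deterministic instants $b_1\le b_2\le\cdots$. It stops at one of them, denoted by $\tau_\delta$, and returns a tuple of arms $\hat a_\delta$. It is \emph{$\delta$-PAC} if $\PP_v(\tau_\delta<\infty)=1$ and $\PP_v(\hat a_\delta\neq a^*(v))\le\delta$ for all $v\in\cP$.

\section{Lower Bound: Converse}
The hardness $c^*(v)$ of $v\in\cP$ is given by
\begin{equation}\label{eq:cstar}
c^*(v)^{-1}=\sup_{\omega\in\Gamma}\ \inf_{u\in\Alt(v)}\tfrac12\|u-v\|_\omega^2 .
\end{equation}
Every $\delta$-PAC algorithm satisfies $\E_v[\tau_\delta]\ge c^*(v)\log\frac1{4\delta}$ \cite[Proposition~3.1]{CKTC}. This explains the benchmark, but our proofs do not use it. Following~\cite{CKTC}, call a $\delta$-PAC algorithm \emph{almost-optimal up to $\alpha$} if $\E_v[\tau_\delta]\le\alpha\,c^*(v)\log\frac1{4\delta}$ for all $v\in\cP$.

\begin{theorem}\label{thm:ratio}
Let $\delta\in(0,\frac14)$. For every $\delta$-PAC algorithm and every $r$, there is $v\in\cP$ with
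\[
\E_v[\tau_\delta]\ge\frac{b_{r+1}}{64\,b_r}\,c^*(v)\log(1/\delta).
\]
In particular, almost-optimality up to $\alpha$ implies $\sup_r b_{r+1}/b_r\le64\alpha$.
\end{theorem}

The finiteness of this supremum is~\cite[Theorem~3.7]{CKTC}. We state the first inequality for arbitrary $\delta$-PAC algorithms because almost-optimality at a fixed $\delta$ is a very strong demand. For one client and two arms, the iterated-logarithm bound in~\cite[Theorem~1]{JMNB} already excludes it. The rest of the paper concerns the asymptotic notion, in which $v$ is fixed and $\delta\to0$, and does not use Theorem~\ref{thm:ratio}.

\section{The Heterogeneous Track-and-Stop Algorithm}
We recall $\HetTS$ from~\cite[Sections~4 and~6]{CKTC}. Call two arms \emph{neighbours} if some $S_m$ contains both, and call the connected components of the resulting graph \emph{classes}. For $v\in\cP$, the matrix
\[
H(v)_{i,j}=\frac{|\{m:i,j\in S_m\}|}{M_i^2\,\Delta_i(v)^2},\qquad i,j\in[K],
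\]
is block diagonal, with one block for each class. The \emph{global vector} $G(v)$ is the positive vector whose restriction to each class $Q$ is a unit eigenvector of the corresponding block. We write $\rho_Q(v)$ for the eigenvalue. Existence and uniqueness are part of Proposition~\ref{prop:alloc}. For $v\notin\cP$, let $G(v)$ be the all-ones vector. In both cases, put
\[
\wt_{i,m}(v)=\frac{G(v)_i}{\sum_{j\in S_m}G(v)_j},\qquad (i,m)\in\cI .
\]

\paragraph{Communication strategy:} At the instants $b_r=\lceil(1+\lambda)^r\rceil$, $r\ge1$, the clients report to the server, which broadcasts $G(\hat v(b_r))$. The target allocation is $\hat\omega(t)=\wt(\hat v(b_r))$ for $b_r<t\le b_{r+1}$. For $t\le b_1$, it is uniform on each $S_m$.

\paragraph{Sampling strategy at each client:} If $\min_{i\in S_m}N_{i,m}(t-1)<\sqrt{(t-1)/|S_m|}$, then at time $t$ client $m$ makes a \emph{forced} pull of one of its least pulled arms. Otherwise it pulls an arm $i\in S_m$ minimising $N_{i,m}(t-1)-t\,\hat\omega_{i,m}(t)$. Ties are broken at random.

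\paragraph{Stopping and recommendation rules at the server:} Let $f(x)=e^{-x}\sum_{j=0}^{K'-1}x^j/j!$. This is the probability that a sum of $K'$ independent standard exponential variables exceeds $x$. Put $x_\delta=f^{-1}(\delta)$ and
\[
Z(t)=\inf_{u\in\Alt(\hat v(t))}\tfrac12\|u-\hat v(t)\|_{N(t)}^2,\qquad
\beta(t,\delta)=K'\log(t^2+t)+x_\delta,
\]
with $Z(t)=0$ if $\hat v(t)\notin\cP$. We say that the \emph{test succeeds} at time $t$ if $t\ge K$ and $Z(t)>\beta(t,\delta)$. The stopping time $\tau_\delta$ is the first communication instant at which the test succeeds, and the output is $a^*(\hat v(\tau_\delta))$.

The sampling strategy does not involve $\delta$. We may therefore let it run forever and define all the times $\tau_\delta$ on the same trajectory.

\section{Results on the Performance of \texorpdfstring{$\HetTS$}{Het-TS}}
For completeness we include the correctness guarantee~\cite[Theorem~5.1]{CKTC}. Its proof is a condensed form of the original one.

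\begin{theorem}\label{thm:pac}
For all $\lambda>0$ and $\delta\in(0,1)$, the algorithm $\HetTS$ is $\delta$-PAC.
\end{theorem}

We now state the main theorem. The conclusions~\eqref{eq:main} are those of~\cite[Theorem~5.2]{CKTC}.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $v\in\cP$. Under $\HetTS$, there is an integrable random variable $W$ such that, almost surely,
\begin{equation}\label{eq:pathwise}
\tau_\delta\le 2(1+\lambda)\,c^*(v)\,x_\delta+W\,(1+x_\delta)^{15/16}\qquad\text{for all }\delta\in(0,1).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le2(1+\lambda)\,c^*(v)\quad\text{a.s.},\qquad
\limsup_{\delta\to0}\frac{\E_v[\tau_\delta]}{\log(1/\delta)}\le2(1+\lambda)\,c^*(v).
\end{equation}
\end{theorem}

The algorithm uses at most $\log_{1+\lambda}\tau_\delta$ communication rounds. Hence~\eqref{eq:main} and Jensen's inequality also recover~\cite[Corollary~5.3]{CKTC}: the number of rounds is at most $(1+o(1))\log_{1+\lambda}(c^*(v)\log(1/\delta))$, almost surely and in expectation.

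\section{Solving the Optimal Allocation}
The proof of Theorem~\ref{thm:main} needs two deterministic facts about $\wt$. The first collects the consequences of the identity~\eqref{eq:identity}.

\begin{proposition}\label{prop:alloc}
Let $v\in\cP$. The global vector $G(v)$ exists and is unique, and $w=\wt(v)$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V_i(w)=\rho_Q(v)\,\Delta_i(v)^2$ for every class $Q$ and every $i\in Q$.
\item For every class $Q$ and every $\omega\in\Gamma$, we have $\max_{i\in Q}V_i(\omega)/V_i(w)\ge1$. The inequality is strict unless $\omega_{i,m}=w_{i,m}$ for all $(i,m)\in\cI$ with $i\in Q$.
\item There is $C_v<\infty$ such that $\|\wt(u)-w\|_\infty^2\le C_v\|u-v\|_\infty$ for all $u\in\R^{\cI}$.
\end{enumerate}
\end{proposition}

By (a) and (b), $w$ is the only allocation that maximises $\min_{i\in Q}\Delta_i(v)^2/V_i(\omega)$ for all classes $Q$ at once. This is the other description of the allocation given in~\cite[Section~6]{CKTC}, so the two descriptions define the same algorithm.

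\begin{remark}
The derivation of the eigenvector recipe in~\cite{CKTC} treats the blocks of $H(v)$ as normal matrices. They need not be normal, as one client with unequal gaps shows. Proposition~\ref{prop:alloc} confirms the recipe without this property.
\end{remark}

The second fact says that the best arms do not change within a ball around $v$, and it is the source of the factor $2$.

\begin{lemma}\label{lem:ball}
Let $v\in\cP$ and $w=\wt(v)$. Then $0<c^*(v)<\infty$, and every $u\in\R^{\cI}$ with $\|u-v\|_w^2<1/c^*(v)$ lies in $\cP$ and satisfies $a^*(u)=a^*(v)$.
\end{lemma}

\section{Concluding Remarks and Future Work}
The guarantee for $\HetTS$ rests on an identity for the allocation and a summable moment bound for the noise. The proof of Theorem~\ref{thm:main} uses normality of the observations only to bound the eighth central moment of an average of $n$ of them by $O(n^{-4})$. The exponent $15/16$ was chosen for convenience. It would be interesting to find the true order of the remainder in~\eqref{eq:pathwise}, and its dependence on how the sets $S_m$ overlap.

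\appendix

\section{Proof of Theorem \ref{thm:ratio}}
\begin{proof}
Let $\ell=\log(1/\delta)>2\log2$. The hardness is positive and finite by Lemma~\ref{lem:ball}, and $c^*(sv)=c^*(v)/s^2$ for $s>0$. We may therefore choose $v\in\cP$ with $c^*(v)\,\ell=8b_r$. Let the clients keep pulling fixed arms after the algorithm stops, so that $\omega=\E_v[N(b_r)]/b_r$ belongs to $\Gamma$. Put $E=\{\tau_\delta\le b_r,\ \hat a_\delta=a^*(v)\}$ and $p=\PP_v(E)$.

For $u\in\Alt(v)$ we have $\PP_u(E)\le\delta$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $b_r$ steps under $v$ and $u$ equals $\frac{b_r}2\|u-v\|_\omega^2$. Let $d_{\rm KL}$ denote the divergence between Bernoulli laws. The data-processing inequality, used as in~\cite{KCG}, gives
\[
\tfrac{b_r}2\|u-v\|_\omega^2\ge d_{\rm KL}\big(p,\PP_u(E)\big)\ge p\,\ell-\log2 .
\]
The infimum of the left-hand side over $u$ is at most $b_r/c^*(v)=\ell/8$. Hence $p\le5/8$ and $\PP_v(\tau_\delta\le b_r)\le p+\delta\le7/8$. Since $\tau_\delta>b_r$ implies $\tau_\delta\ge b_{r+1}$, we get $\E_v[\tau_\delta]\ge b_{r+1}/8$, which is the stated inequality.
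\end{proof}

\section{Proof of Theorem \ref{thm:pac}}
\begin{proof}
Fix $v\in\cP$. The time $\tau_\delta$ is almost surely finite by Theorem~\ref{thm:main}, whose proof does not use the present theorem. The variables
\[
\xi_{i,m}=\sup_{n\ge1}\Big[\frac n2\big(\bar X_{i,m}(n)-\mu_{i,m}(v)\big)^2-\log(n^2+n)\Big]_+
\]
are independent. The bound $\PP(|\mathcal N(0,1)|>z)\le e^{-z^2/2}$ gives $\PP_v(\xi_{i,m}>y)\le\sum_{n\ge1} e^{-y}/(n^2+n)=e^{-y}$ for $y\ge0$. Each $\xi_{i,m}$ is thus stochastically dominated by a standard exponential variable, so their sum exceeds $x_\delta$ with probability at most $f(x_\delta)=\delta$.

Outside this event, $\frac12\|v-\hat v(t)\|_{N(t)}^2\le\beta(t,\delta)$ for all $t$. Then $Z(\tau_\delta)>\beta(\tau_\delta,\delta)$ forces $\hat v(\tau_\delta)\in\cP$ and $v\notin\Alt(\hat v(\tau_\delta))$, so the output is correct.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
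\begin{proof}
Write $w=\wt(v)$ and $c=c^*(v)$. The letter $C$ denotes deterministic constants that depend only on $v$, $\lambda$ and the sets $S_m$, and its value may change between occurrences. Define
\[
Y=1+\sum_{(i,m)\in\cI}\ \sum_{n\ge0}(n+1)^2\big(\bar X_{i,m}(n)-\mu_{i,m}(v)\big)^8,\qquad
\eps_t=(Y/t)^{1/16}.
\]
The term with index $n\ge1$ has expectation $105(n+1)^2/n^4$, so $\E_v[Y]<\infty$. The derivation of~\eqref{eq:pathwise} is deterministic on the event $\{Y<\infty\}$. Note that $t\eps_t$ increases with $t$ and is at least $\sqrt t$.

\medskip\noindent\textbf{Step 1: The empirical means.}
Fix $(i,m)\in\cI$ and $t\ge1$, and let $n=N_{i,m}(t)$. At every time $s$ with $Kn^2+1<s\le t$, client $m$ makes a forced pull of an arm that it has pulled at most $n$ times before. There can be at most $K(n+1)$ such pulls, so $t\le Kn^2+1+K(n+1)\le2K(n+1)^2$. Therefore $(\bar X_{i,m}(n)-\mu_{i,m}(v))^8\le Y/(n+1)^2\le 2KY/t$, and
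\begin{equation}\label{eq:means}
\|\hat v(t)-v\|_\infty\le C\eps_t^2 .
\end{equation}

\noindent\textbf{Step 2: The counts.}
If $b_r<s\le b_{r+1}$, then $s\le(2+\lambda)b_r$. Proposition~\ref{prop:alloc}(c) and~\eqref{eq:means} at time $b_r$ then give $\|\hat\omega(s)-w\|_\infty\le C\eps_s$. This bound also holds for $s\le b_1$, where $\eps_s\ge b_1^{-1/16}$.

Let $s\le t$ be the last time, up to $t$, at which client $m$ pulled arm $i$. If that pull was forced, then $N_{i,m}(s-1)<\sqrt s$. If not, then $N_{i,m}(s-1)<s\,\hat\omega_{i,m}(s)$, because the quantities that the client minimises sum to $-1$. In either case,
\[
N_{i,m}(t)\le1+\sqrt s+s\,w_{i,m}+Cs\eps_s\le t\,w_{i,m}+Ct\eps_t .
\]
The final bound is trivial if the arm has not been pulled. Subtracting from $t$ the bounds for the other arms of client $m$, we obtain
\begin{equation}\label{eq:counts}
N_{i,m}(t)\ge t\,w_{i,m}-Ct\eps_t .
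\end{equation}

\noindent\textbf{Step 3: The test statistic.}
Let $\theta=C_1\eps_t$ for a large constant $C_1\ge1$, and suppose first that $\theta<1$. All entries of $w$ are positive, so~\eqref{eq:means} and~\eqref{eq:counts} give
\[
\|\hat v(t)-v\|_w\le\theta/\sqrt c,\qquad N_{i,m}(t)\ge(1-\theta)\,t\,w_{i,m}\quad\text{for all }(i,m)\in\cI .
\]
By Lemma~\ref{lem:ball}, $\hat v(t)\in\cP$ and $\Alt(\hat v(t))=\Alt(v)$. By the same lemma and the triangle inequality, every $u$ in this set has $\|u-\hat v(t)\|_w\ge(1-\theta)/\sqrt c$. Hence
\[
Z(t)\ge(1-\theta)^3\frac t{2c}\ge(1-3\theta)\frac t{2c}.
\]
The bound $Z(t)\ge(1-3\theta)t/(2c)$ is trivial when $\theta\ge1$, so it holds for every $t$.

\medskip\noindent\textbf{Step 4: The stopping time.}
Both $K$ and $K'\log(t^2+t)$ are at most $Ct\eps_t$. By Step~3, any time $t$ at which the test fails therefore satisfies
\begin{equation}\label{eq:fail}
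t\le2c\,x_\delta+C\,Y^{1/16}\,t^{15/16}.
\end{equation}
One of the two terms on the right is at least $t/2$, so $t\le CY(1+x_\delta)$. Inserting this into the right-hand side of~\eqref{eq:fail} yields
\[
t\le T\coloneqq2c\,x_\delta+CY(1+x_\delta)^{15/16},
\]
where we may take $C\ge1$, so that $T\ge1$. The test thus succeeds at every time after $T$. Taking the least $r$ with $(1+\lambda)^r>T$, we get $\tau_\delta\le b_r\le(1+\lambda)T+1$. This is~\eqref{eq:pathwise}, with $W$ a constant multiple of $Y$.

Finally, $x_\delta\to\infty$ as $\delta\to0$, and $\log(1/\delta)=x_\delta-\log\sum_{j<K'}x_\delta^j/j!\sim x_\delta$. Dividing~\eqref{eq:pathwise} and its expectation by $\log(1/\delta)$ proves~\eqref{eq:main}.
\end{proof}

\section{Proof of Proposition \ref{prop:alloc}}\label{app:alloc}
\begin{proof}
Each $S_m$ lies within one class, so we may treat the classes separately. Fix a class $Q$. Throughout, $i$ ranges over $Q$ and $m$ ranges over the clients with $S_m\subseteq Q$.

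\medskip\noindent\textbf{Existence and (a).}
Maximise $\sum_m(\sum_{i\in S_m}y_i)^2$ on the ellipsoid $\sum_iM_i^2\Delta_i(v)^2y_i^2=1$. Passing to absolute values gives a nonnegative maximiser $y$, and the first-order condition says that $y$ is an eigenvector of the block of $H(v)$. If $y_i=0$, then row $i$ of the eigenvector equation makes $y$ vanish at all neighbours of $i$. By connectedness $y$ would vanish on $Q$, which is impossible. So a positive eigenvector exists.

Let $G$ be any positive eigenvector of the block, with eigenvalue $\rho$. Put $\sigma_m=\sum_{j\in S_m}G_j$ and $w_{i,m}=G_i/\sigma_m$. The eigenvector equation reads $\sum_{m:\,i\in S_m}\sigma_m=\rho\,M_i^2\Delta_i(v)^2G_i$. Dividing by $M_i^2G_i$ gives (a).

\medskip\noindent\textbf{The identity, (b), and uniqueness.}
If $\omega\in\Gamma$ has positive entries on $Q$, then
\begin{equation}\label{eq:identity}
\sum_iM_i^2G_i^2\big(V_i(\omega)-V_i(w)\big)
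=\sum_m\sigma_m^2\sum_{i\in S_m}\frac{(\omega_{i,m}-w_{i,m})^2}{\omega_{i,m}} .
\end{equation}
Indeed, both sides equal $\sum_m\sigma_m^2\big(\sum_{i\in S_m}w_{i,m}^2/\omega_{i,m}-1\big)$. The right-hand side is positive unless $\omega$ and $w$ agree on $Q$, which proves (b) for such $\omega$. If some $\omega_{i,m}=0$, then $V_i(\omega)=\infty$ and (b) is immediate.

Let $G'$ be a second positive eigenvector, with allocation $w'$. By (a), the ratio $V_i(w')/V_i(w)$ is constant on $Q$. Exchanging $G$ and $G'$ if necessary, we may assume that it is at most $1$, and then (b) gives $w'=w$. Thus $G_i'/G_i$ is constant on each $S_m$, and hence on $Q$. This proves uniqueness.

\medskip\noindent\textbf{Part (c).}
Let $\eta=\|u-v\|_\infty$ and $\omega=\wt(u)$, and let $C$ denote constants independent of $u$. Allocations have entries in $[0,1]$, so it suffices to consider small $\eta$, for which $u\in\cP$. By (a),
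\[
\kappa_i\coloneqq\frac{V_i(\omega)}{V_i(w)}=\frac{\rho_Q(u)}{\rho_Q(v)}\cdot\frac{\Delta_i(u)^2}{\Delta_i(v)^2}.
\]
Since $|\Delta_i(u)-\Delta_i(v)|\le2\eta$, we have $\max_i\kappa_i\le(1+C\eta)\min_i\kappa_i$. Part (b), applied at the instance $u$, shows that $\min_i\kappa_i\le1$. The left-hand side of~\eqref{eq:identity} is therefore at most $C\eta$. As $\omega_{i,m}\le1$, it follows that $(\omega_{i,m}-w_{i,m})^2\le C\eta/\sigma_m^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:ball}}\label{app:ball}
\begin{proof}
Write $\Delta_i=\Delta_i(v)$ and $\rho=\max_Q\rho_Q(v)>0$. Let $B$ be the union of the half-spaces $\{u:\mu_i(u)\ge\mu_a(u)\}$, taken over all $m$, with $a=a_m^*(v)$ and $i\in S_m\setminus\{a\}$. The instances outside $B$ are exactly those in $\cP$ with the same best arms as $v$. Since $\cP$ is dense, $\Alt(v)=B\cap\cP$ is dense in $B$, so the infimum in~\eqref{eq:cstar} may be taken over $B$.

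Let $u$ lie in one of these half-spaces, and put $d=\mu_a(v)-\mu_i(v)\ge\max\{\Delta_a,\Delta_i\}$. The Cauchy--Schwarz inequality and Proposition~\ref{prop:alloc}(a) give
\[
d\le\mu_i(u-v)-\mu_a(u-v)\le\sqrt{V_i(w)+V_a(w)}\;\|u-v\|_w\le d\,\sqrt{2\rho}\;\|u-v\|_w .
\]
Hence $\|u-v\|_w^2\ge1/(2\rho)$ on $B$, and in particular $c^*(v)\le4\rho$. It remains to show that $c^*(v)\ge2\rho$.

Let $\omega\in\Gamma$. By Proposition~\ref{prop:alloc}(a) and (b), some arm $i$ has $V_i(\omega)\ge\rho\Delta_i^2$. For one of the choices $h=\pm\Delta_i$, changing the mean reward of this arm alone by $h$ creates a tie for first place at some client, and so produces an instance $u\in B$. We realise this change by adding $h/(M_i\,\omega_{i,m}V_i(\omega))$ to $\mu_{i,m}(v)$ for every $m$ with $i\in S_m$. Then
\[
\|u-v\|_\omega^2=\Delta_i^2/V_i(\omega)\le1/\rho .
\]
(If some $\omega_{i,m}$ is zero, add $M_ih$ to that coordinate alone, which gives $\|u-v\|_\omega=0$.) Since $\omega$ was arbitrary, $c^*(v)^{-1}\le1/(2\rho)$.
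\end{proof}

\end{document}
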